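# Learning Fractional-Order Memory under Arbitrary Nonlinear Dynamics from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted fractional orders are often read as measurements of memory, yet the available single-trajectory guarantees require the rest of the dynamics to be linear. This paper studies the discrete-time system $\Delta^{\boldsymbol\alpha}x_{s+1}=f(x_s)+\eta_s$ in $\mathbb R^n$, where the noise is Gaussian and the drift $f$ is an unknown *measurable* function. We introduce *Fractional-Order Pairwise Differencing (FO-PD)*, which estimates $\boldsymbol\alpha$ without estimating $f$. On a trajectory of length $t$ whose root-mean-square amplitude is at most $\rho$ noise units, its squared error is at most $C_\rho(C\rho)^n\log(1/\delta)/t$, except with probability $\delta$. The amplitude bound can be checked on the data, and no smoothness, stationarity or mixing is assumed. The rate in $t$ is optimal. The exponential dependence on $n$ is nearly sharp: for large $\rho$ and $n$, every estimator needs $(c\rho/\sqrt{\log\rho})^n$ steps, even for Lipschitz drifts. On networks of bounded in-degree with unknown topology, $O(\log n)$ steps suffice.

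## 1 Introduction

Recordings of brain activity, heart rate, river flow and market volatility retain traces of their distant past. Fractional-order models summarize this memory by one exponent per coordinate, and the fitted exponents are then interpreted as properties of the system. This interpretation needs care. Such systems are rarely linear, and mechanisms such as regime switching can imitate long memory [5].

Zhang et al. [1] recently proved non-asymptotic bounds for learning both the orders and the drift from one trajectory, when the drift is linear and stable. Their estimator, FO-GS, fits the drift by least squares for each candidate order and keeps the best fit. Any misfit of the drift can then be reported as memory. For example, independent $\mathcal N(\mu,1)$ observations have order $1$ and drift $\mu-x$. In the notation of Section 3.1, their limiting FO-GS loss at order $a$ is
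$$1+\frac{\mu^2a^2}{1+\mu^2}+\sum_{j\ge2}\psi(a,j)^2,$$
which is not minimized at $a=1$ unless $\mu=0$. An intercept repairs this example, but the general question remains: *how much must be known about the drift in order to measure the memory?*

We study this question for the system
$$\Delta^{\boldsymbol\alpha}x_{s+1}=f(x_s)+\eta_s$$
with no restriction on the measurable map $f$. There are three obstacles. First, profiling is useless, because for every candidate order some drift interpolates the data. Second, the process is non-Markovian and need not mix, so empirical averages need not have limits. Third, the state can store information about the past, which $f$ can read out to imitate a memory term.

**Our contributions.**

1. We show that the orders can be learned at the rate $t^{-1/2}$, uniformly over all measurable drifts, on every trajectory of bounded amplitude (Theorem 1).
2. We show that this rate is optimal, and that the sample complexity at amplitude $\rho$ is $\rho^{(1+o(1))n}$ as $n\to\infty$ and then $\rho\to\infty$ (Theorem 2). This exponent is special to power-law memory. Detecting a single extra lag takes at least $\rho^{(2-o(1))n}$ steps (Proposition 1).
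3. We show that the dependence on $n$ is logarithmic for sparse networks (Theorem 3), and that not knowing the orders adds only $O(t^{-1/2})$ to the in-sample error of nonparametric drift estimation (Theorem 4).

To our knowledge, these are the first single-trajectory guarantees for Grünwald–Letnikov systems with a nonparametric drift.

## 2 Related Work

**Identification of fractional-order systems.** The single-trajectory results [1, 2] concern linear drifts. Nonlinear systems are treated in [3, 4], using several trajectories from a prescribed experiment. Hossain and Alam [6] study false memory in a parametric epidemic model. With high-frequency data an exponent can be read from local roughness [7]. Here the time step is fixed, so the drift is as large as the memory term.

**Semiparametric regression.** Each row of our model is a partially linear regression [8], and FO-PD is a pairwise difference estimator in the tradition of [9], with a flat-top kernel [17]. For independent data, smoothness of one nuisance function is known to compensate for roughness of the other [10, 11]. Without any structure, conditional independence cannot be tested [14]. Results for dependent data use recurrent Markov regressors [12], known or consistently estimated selection probabilities [13], or rate conditions on nuisance estimators [15]. We use the fact that process noise supplies the required smoothness by itself.

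**Learning without mixing.** Martingale methods avoid mixing assumptions for Markov systems [18, 19], and Theorem 4 follows the offset argument of [19]. Splitting a kernel sum into a martingale and a sum of conditional densities is a device from [16]. In our statistic the conditional densities cancel along every path, so they never have to converge. Our lower bounds combine a random nuisance function, in the spirit of [20], with coding for the Gaussian channel [21].

## 3 Preliminaries and Problem Formulation

### 3.1 Grünwald–Letnikov Difference Operator

Let $\psi(a,j)=(-1)^j\binom aj$ and $\Psi(\boldsymbol\alpha,j)=\operatorname{diag}(\psi(\alpha_i,j))_{i\le n}$. With $x_s=0$ for $s<0$, define
$$\Delta^{\boldsymbol\alpha}x_s=\sum_{j\ge0}\Psi(\boldsymbol\alpha,j)x_{s-j}.$$
Fix $\underline\alpha\in(0,1/2)$. All orders lie in $\mathcal A=[\underline\alpha,1]$, and order $1$ is the Markov case.

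Positive constants $c,C$ depend only on $\underline\alpha$, while $c_\rho,C_\rho$ may also depend on $\rho$. Their values may change from line to line. Unmarked norms are Euclidean or Hilbert norms.

### 3.2 Nonlinear Fractional-Order System Identification

Our upper bounds also allow an unobserved input:
$$\Delta^{\boldsymbol\alpha_\star}x_{s+1}=f(x_s,u_s)+\eta_s.\tag{1}$$
Here $f$ is measurable and $x_0$ is deterministic. The $\eta_s\sim\mathcal N(0,\sigma^2I_n)$ are independent, and $(u_s)$ is an i.i.d. sequence of unknown law, independent of $(\eta_s)$. The input covers non-Gaussian disturbances and any unknown, possibly state-dependent, Gaussian noise covariance $\Sigma\succeq\sigma^2I_n$. Thus $\sigma$ need only be a known lower bound on the noise level. We rescale so that $\sigma=1$.

For $\rho\ge1$ and $J\subseteq[n]$, let $x^J$ denote the coordinates in $J$, and define the amplitude events
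$$\mathcal P_\rho^J=\Big\{\sum_{s=0}^t\|x^J_s\|^2\le|J|\rho^2t\Big\},\qquad\mathcal P_\rho=\mathcal P^{[n]}_\rho.$$
A statement holds *with probability $1-\delta$ on $\mathcal P$* if the probability that $\mathcal P$ occurs and the statement fails is at most $\delta$.

The event $\mathcal P_\rho$ has high probability for large $\rho$ whenever the second moments stay bounded. This includes the stable linear systems of [1] and all their bounded measurable perturbations. It also includes $f=0$ with orders below $1/2$, whose autocovariances are not summable [24].

**Problem statement:** Given $x_0,\dots,x_t$, estimate $\boldsymbol\alpha_\star$ with an error bound on $\mathcal P_\rho$ that is uniform over all systems (1).

## 4 Main Results

Section 4.1 defines the estimator, and Section 4.2 states the guarantees.

### 4.1 FO-PD

At the true order, the fractional difference depends on the past only through the current state. FO-PD therefore compares pairs of times with nearly the same state, and asks whether their differing histories still predict the fractional difference.

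Fix a row $i$ and a set $J\ni i$ of size $d$, and write $v_s=x_s^J$. Theorem 1 uses $J=[n]$. From now on, unmarked sums over $s$ and $r$ run from $1$ to $t-1$.

**Histories.** Let $B=10\rho\sqrt d$, and let $\omega_j>0$ satisfy $\omega_j^2\propto j^{-1-\underline\alpha}$ and $\sum_{j\ge1}\omega_j^2=1$. Set
$$Z_s=\frac1B\big(\omega_jx^{(i)}_{s-j}\big)_{j\ge1}\in\ell^2,\qquad I_s=\mathbf 1\{\|Z_s\|\le1\},\qquad y_s(a)=\frac{\Delta^ax^{(i)}_{s+1}+ax^{(i)}_s}B.$$

**Windows.** Let $\mathcal C=\{p\in2\mathbb Z^d:\|p\|\le B+\sqrt d\}$ and $N=|\mathcal C|$. For $p\in\mathcal C$, set
$$W_p(v)=e^{-\|v-p\|^2/2},\qquad\ell_p=\frac tN+\sum_sI_sW_p(v_s).$$

**Kernel.** Let $L=\log(80N/\delta)$, $\varepsilon=\sqrt{NL/t}$ and $\Lambda=\sqrt d\,\varepsilon^{-1/d}$. Set
$$D_\Lambda(v)=(2\pi)^{-d}\int_{\|\xi\|\le\Lambda}e^{\mathrm i\langle\xi,v\rangle}d\xi,\qquad K=\frac{D_{2\Lambda}D_\Lambda}{D_\Lambda(0)}.$$

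The local statistic and the loss are
$$T_p(a)=\frac1{\ell_p^2}\sum_{s,r}I_sI_rW_p(v_s)W_p(v_r)K(v_s-v_r)\tanh(y_s(a))\,(Z_s-Z_r),\qquad\mathcal L^{(i)}_J(a)=\max_{p\in\mathcal C}\|T_p(a)\|.\tag{2}$$

> **Algorithm 1 (FO-PD).** Input: $x_0,\dots,x_t$, amplitude $\rho$, confidence $\delta$.
>
> 1. Form the grid $\mathcal A_t=\{1-k/t:k=0,1,\dots\}\cap\mathcal A$.
> 2. For each row $i$, compute (2) on the grid, with $J=[n]$ and with $\delta/n$ in place of $\delta$.
> 3. Return $\hat\alpha_i\in\arg\min_{a\in\mathcal A_t}\mathcal L^{(i)}_{[n]}(a)$ for $i=1,\dots,n$.

Our bounds are informative only when $N\le t$. In that range the algorithm uses polynomially many arithmetic operations and kernel evaluations in $n$ and $t$.

### 4.2 Theoretical Guarantees

**Theorem 1 (Arbitrary drift).** *Let $\rho\ge1$ and $\delta\in(0,1/2)$. For every system (1) and every $t$, FO-PD satisfies, with probability $1-\delta$ on $\mathcal P_\rho$,*
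$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty^2\le\min\big\{C_\rho(C\rho)^n,\ (C\rho)^{Cn}\big\}\,\frac{\log(1/\delta)}t.$$

The proof is in Section 5.1 and Appendix A. For stable linear drifts, [1, Theorem 1] gives a squared error of order $\operatorname{poly}(n,1/\delta)\log(t)/t$ under additional separation and localization conditions. Theorem 1 removes linearity, these conditions and the factor $\log t$, and it is logarithmic in $1/\delta$. Its dependence on $n$ is worse, which the next theorem shows to be unavoidable.

The amplitude need not be known in advance. One can take the least $k\ge0$ for which $\mathcal P_{2^k}$ occurs, run FO-PD with parameters $(2^k,2^{-k-1}\delta)$, and apply a union bound over $k$.

For $\rho>1$, let $\kappa>1$ solve $300\kappa^2\log\kappa=\rho^2-1$. Then $\kappa\asymp\rho/\sqrt{\log\rho}$ as $\rho\to\infty$.

**Theorem 2 (Lower bounds).** *Fix $\rho>1$ and any estimator. The following hold for systems with $x_0=0$ and no unobserved input.*

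*(a) If $n\ge C_\rho$ and $t\le\kappa^n$, there is a system with a $C_\rho$-Lipschitz drift and $\alpha_{1,\star}\in\{1/2,1\}$ such that*
$$\mathbb P\big(\mathcal P_\rho\cap\{|\hat\alpha_1-\alpha_{1,\star}|\ge1/4\}\big)\ge1/3.$$

*(b) Let $\delta<1/4$ and $h=\sqrt{\log(1/(4\delta))/t}$. If $h\le1/2$ and $nt\ge8(\rho^2-1)^{-2}$, there is a system with a linear drift such that*
$$\mathbb P\big(\mathcal P_\rho\cap\{|\hat\alpha_1-\alpha_{1,\star}|\ge h/2\}\big)\ge\delta.$$

Let $t^\star(n,\rho)$ be the least length at which some estimator has error below $1/4$ with probability $3/4$ on $\mathcal P_\rho$, for all systems (1). For $\rho\ge2$ and $n\ge C_\rho$, Theorems 1 and 2 give
$$\Big(\frac{c\rho}{\sqrt{\log\rho}}\Big)^n\le t^\star(n,\rho)\le C_\rho(C\rho)^n.\tag{3}$$
Thus $\log t^\star\sim n\log\rho$ as $n\to\infty$ and then $\rho\to\infty$. The cost is roughly the number of cells of the size of the noise that the state can occupy. For a finite memory, the exponent is at least twice as large.

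**Proposition 1 (One lag is harder).** *Fix $\rho>1$ and consider the systems $x_{s+1}=f(x_s)+\beta x^{(1)}_{s-1}e_1+\eta_s$ with $x_0=0$. There is one with $\beta=0$ and one with $\beta=1/2$ such that, as $n\to\infty$ and uniformly in $t\le\kappa^{2n}$, both satisfy $\mathcal P_\rho$ with probability $1-o(1)$ and their trajectory laws are at total variation distance $o(1)$.*

Theorem 2 and Proposition 1 are proved in Appendix B.

Next, suppose that each $f_i(x,u)$ depends on at most $q\ge1$ unknown coordinates of $x$. Using confidence $\delta/(n+1)^{q+1}$ in (2), define
$$(\hat\alpha_i,\hat J_i)\in\arg\min_{a\in\mathcal A_t,\ |J|\le q}\ \max_{|J'|\le q}\ \mathcal L^{(i)}_{J\cup J'\cup\{i\}}(a).\tag{4}$$

**Theorem 3 (Sparse networks).** *Let $\rho\ge1$ and $\delta\in(0,1/2)$. With probability $1-\delta$ on $\bigcap_j\mathcal P_\rho^{\{j\}}$, the estimator (4) satisfies*
$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty^2\le(C\rho)^{Cq}\,\frac{\log(n/\delta)}t.$$

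Finally, the drift can be fitted in a second stage. Suppose there is no unobserved input. Let $\mathcal F$ be any finite class of measurable maps, for example a net of a nonparametric class. Let $\hat f$ minimize $\sum_{s=0}^{t-1}\|\Delta^{\hat{\boldsymbol\alpha}}x_{s+1}-g(x_s)\|^2$ over $g\in\mathcal F$, and write $\|g\|_t^2=t^{-1}\sum_{s=0}^{t-1}\|g(x_s)\|^2$.

**Theorem 4 (Drift).** *With probability $1-\delta$ on $\mathcal P_\rho$,*
$$\|\hat f-f\|_t\le2\min_{g\in\mathcal F}\|g-f\|_t+4\sqrt{\frac{\log(|\mathcal F|^2/\delta)}t}+C\rho\sqrt n\,\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty.$$

The first two terms are the usual bound for known orders. The third is $O(t^{-1/2})$ by Theorem 1, however badly $\mathcal F$ is specified. Theorems 3 and 4 are proved in Appendix C.

## 5 Proof Outline

### 5.1 Proof of Theorem 1: bounding the error of $\boldsymbol\alpha_\star$

Fix a row $i$ and write $\alpha=\alpha_{i,\star}$ and $y_s=y_s(\alpha)$. Assume that $J\ni i$ is *admissible*, meaning that $f_i(x,u)$ depends on $x$ only through $x^J$. The set $[n]$ is always admissible.

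Let $\theta(a)=(\psi(a,j+1)/\omega_j)_{j\ge1}$. By Lemma 4, the $\ell^2$ norms of $\theta,\theta',\theta''$ on $\mathcal A$ are bounded by a constant $S\ge1$. We have $y_s(a)=x^{(i)}_{s+1}/B+\langle\theta(a),Z_s\rangle$, and hence
$$y_s(a)=y_s+b_s(a),\qquad b_s(a)=\langle\theta(a)-\theta(\alpha),Z_s\rangle=(a-\alpha)g_s(a),$$
where
$$g_s(a)=\frac1B\sum_{j\ge1}\gamma_{j+1}x^{(i)}_{s-j},\qquad\gamma_j=\int_0^1\partial_a\psi(\alpha+\tau(a-\alpha),j)\,d\tau.\tag{5}$$
When $I_s=1$, the function $g_s$ is bounded by $S$ and is $S$-Lipschitz.

**Cancelling the drift.** Let $\mathcal G_s=\sigma(\eta_0,\dots,\eta_{s-2},u_0,\dots,u_{s-1})$, and let $\phi_\tau$ be the $\mathcal N(0,\tau I_d)$ density. The model has three properties:

- $Z_s$ is $\mathcal G_s$-measurable, and $(v_s,y_s)$ is $\mathcal G_{s+2}$-measurable.
- Given $\mathcal G_s$, the state $v_s$ has density $\phi_1(\cdot-m_s)$, where $m_s=v_s-\eta^J_{s-1}$ is $\mathcal G_s$-measurable.
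- Since $By_s=f_i(x_s,u_s)+\alpha x_s^{(i)}+\eta^{(i)}_s$, the law of $y_s$ given $(\mathcal G_s,v_s)$ is a fixed kernel $Q(\cdot\mid v_s)$.

For a given center $p$, put $h_s(v)=I_sW_p(v)\phi_1(v-m_s)$ and $F(v,b)=\int\tanh(y+b)\,Q(dy\mid v)$. Define
$$\begin{aligned}\bar T_p(a)&=\frac1{\ell_p^2}\sum_{s,r}(Z_s-Z_r)\int h_sh_r\,F(v,b_s(a))\,dv\\&=\frac1{2\ell_p^2}\sum_{s,r}(Z_s-Z_r)\int h_sh_r\,\big[F(v,b_s(a))-F(v,b_r(a))\big]\,dv.\end{aligned}\tag{6}$$
The second form follows by exchanging $s$ and $r$. It shows that $\bar T_p(\alpha)=0$ along every path, whatever the drift and the unobserved means $m_s$ are.

**Lemma 1 (Concentration).** *If $\varepsilon\le1/16$, then with probability at least $1-\delta/2$, for all $p\in\mathcal C$ and $a\in\mathcal A$,*
$$\|T_p(a)-\bar T_p(a)\|\le C^d\varepsilon,\qquad\|\bar T_p(a)\|\le C|a-\alpha|.$$

**Lower isometry.** A wrong order can be detected only if $g_s(a)$ is not a function of the state. The next lemma gives a quantitative form of this.

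**Lemma 2 (The state cannot store the memory).** *The following holds with $\lambda=(C\rho)^{-4d}$, and also with $\lambda=c_\rho e^{-n}$ if $J=[n]$. For every $a\in\mathcal A$ and every measurable $H:\mathbb R^d\to\mathbb R$ with at most $N+1$ values,*
$$\mathbb P\Big(\mathcal P^J_\rho\cap\Big\{\#\{1\le s<t:|g_s(a)-H(v_s)|\le3\lambda\}\ge t/4\Big\}\Big)\le\lambda^{-1}e^{-\lambda t}.$$

The second value of $\lambda$ gives the exponent in (3). A state can store one real number to precision about $\rho^{-n}$, and Proposition 1 exploits this. But the fractional kernel has infinite Hankel rank. Tracking it over a window of times requires passing many independent linear functionals of the past through a single state, and these must share its capacity.

**Lemma 3 (Lower isometry).** *Let $\lambda$ be as in Lemma 2 and suppose $\varepsilon\le c\lambda$. With probability $1-\delta/2$ on $\mathcal P^J_\rho$, for all $a\in\mathcal A$,*
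$$\max_{p\in\mathcal C}\|\bar T_p(a)\|\ge C^{-d}\lambda^4|a-\alpha|.$$

**Completing the proof.** Suppose $\varepsilon\le c\lambda$. By Lemmas 1 and 3, with probability $1-\delta$ on $\mathcal P^J_\rho$,
$$C^{-d}\lambda^4|a-\alpha|-C^d\varepsilon\le\mathcal L^{(i)}_J(a)\le C|a-\alpha|+C^d\varepsilon\quad\text{for all }a\in\mathcal A.\tag{7}$$
Some grid point lies within $1/t\le\varepsilon$ of $\alpha$, so the minimizer satisfies
$$|\hat\alpha_i-\alpha|^2\le C^d\lambda^{-8}\varepsilon^2=C^d\lambda^{-8}NL/t.$$
If $\varepsilon>c\lambda$, this bound is trivial after enlarging $C$. Now take $d=n$, replace $\delta$ by $\delta/n$, and take a union bound over the rows. Lemma 5 gives $N\le(25\rho)^n$, so $L\le Cn\log(25\rho)\log(1/\delta)$. The two values of $\lambda$ give the two bounds of Theorem 1. ∎

### 5.2 Proof of Theorem 2: hiding the order

For part (a), $n-1$ coordinates act as a clock that steps through well-separated points. The drift reads the clock and applies a prescribed forcing to the remaining coordinate. If the forcing is drawn from a suitable Gaussian law, that coordinate is exactly white noise under either order. A ball of radius comparable to $\rho\sqrt n$ holds enough points for the clock to run without error for $\kappa^n$ steps. Part (b) is a two-point argument.

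## 6 Conclusion

The orders of a fractional system can be measured at the parametric rate from one trajectory of bounded amplitude, with no model for the drift. The price is a sample size that is exponential in the dimension, or in the in-degree for sparse networks. Up to lower-order terms in the exponent, the dependence on the dimension is necessary.

**Limitations and future work.** The two sides of (3) differ by a factor $C_\rho(C\sqrt{\log\rho})^n$, and $C_\rho$ comes from a compactness argument. The lower bounds treat dimension and accuracy separately, so they do not show that the product form in Theorem 1 is optimal. The analysis needs exact state observations and a Gaussian component in the noise. The constants are large, and we have not evaluated FO-PD numerically.

## Appendix A: Proof of Theorem 1

It remains to prove Lemmas 1–3. The auxiliary Lemmas 4–7 are in Appendix D.

### A.1 Proof of Lemma 1

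Fix $p$, and let $w_s=\int h_s$. On triples $(Z,v,y)$ with $\|Z\|\le1$, define the random measures
$$\hat\nu=\frac1{\ell_p}\sum_sI_sW_p(v_s)\,\delta_{(Z_s,v_s,y_s)},\qquad\bar\nu=\frac1{\ell_p}\sum_s\delta_{Z_s}(dZ)\,h_s(v)\,dv\,Q(dy\mid v),\qquad\mu=\hat\nu-\bar\nu.$$

We apply Lemma 6 five times. The first application is to $\Phi\equiv1$. Since $\varepsilon\le1/16$, it gives
$$t/N+\sum_sw_s\le2\ell_p.\tag{8}$$
The other four are to the deterministic maps $\Phi^1,\dots,\Phi^4$ below. By (8), each gives
$$\sup_\tau\|\mu\Phi_\tau\|\le C\varepsilon\,\sup\big(\|\Phi_\tau\|+\|\partial_\tau\Phi_\tau\|\big).\tag{9}$$
Over all centers, the failure probability is at most $40Ne^{-L}=\delta/2$.

Write $\tilde Z=(1,Z)$. The bilinear map $[(k,Z),(k',Z')]=k'Z-kZ'$ has norm at most $1$ and satisfies $[\tilde Z,\tilde Z']=Z-Z'$. Put $\chi_a=\tanh(y+\langle\theta(a)-\theta(\alpha),Z\rangle)$, so that $|\chi_a|\le1$ and $|\partial_a\chi_a|\le S$. Define
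$$\mathcal B(\nu,\nu')=\iint K(v-v')\,\chi_a(Z,y)\,[\tilde Z,\tilde Z']\,d\nu\,d\nu',$$
where the primed variables are integrated against $\nu'$. Then
$$T_p(a)=\mathcal B(\hat\nu,\hat\nu)=\mathcal B(\mu,\mu)+\mathcal B(\mu,\bar\nu)+\mathcal B(\bar\nu,\mu)+\mathcal B(\bar\nu,\bar\nu).$$

**Step 1: The quadratic term.** Since $\hat K\ge0$, we can write $K(v)=K(0)\int e^{\mathrm i\langle\xi,v\rangle}P_K(d\xi)$ for a probability measure $P_K$. Regard
$$\Phi^1_a=\chi_a\tilde Ze^{\mathrm i\langle\xi,v\rangle},\qquad\Phi^2=\tilde Ze^{-\mathrm i\langle\xi,v\rangle}$$
as elements of vector-valued $L^2(P_K)$. Then $\mathcal B(\mu,\mu)=K(0)\int[\mu\Phi^1_a,\mu\Phi^2]\,dP_K$. By Cauchy–Schwarz, (9) and Lemma 5, its norm is at most $CK(0)\varepsilon^2\le C^d\varepsilon$.

**Step 2: The linear terms.** Let $\tilde m_s=(m_s+p)/2$ and $\varphi=\phi_{1/4}$, and note that $\|\varphi\|_{L^2}\le1$. Completing the square gives
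$$h_s(v)=w_s\phi_{1/2}(v-\tilde m_s)=w_s\int\varphi(v-z)\varphi(z-\tilde m_s)\,dz.\tag{10}$$
For $a\in\mathcal A$ and $|b|\le S$, define the following elements of vector-valued $L^2(dz)$:
$$\Phi^3_a=\chi_a\tilde Z\,(K*\varphi)(v-z),\qquad\Phi^4_b=\tilde Z\int K(v'-v)F(v',b)\varphi(v'-z)\,dv'.$$
We have $|F|\le1$ and $|\partial_bF|\le1$. By Minkowski's inequality, both maps and their parameter derivatives have norm at most $C\|K\|_{L^1}\le C^d$. No regularity of $F$ in $v'$ is needed. By (10),
$$\mathcal B(\mu,\bar\nu)=\sum_r\frac{w_r}{\ell_p}\int\varphi(z-\tilde m_r)\,[\mu\Phi_a^3(z),\tilde Z_r]\,dz,$$
$$\mathcal B(\bar\nu,\mu)=\sum_s\frac{w_s}{\ell_p}\int\varphi(z-\tilde m_s)\,[\tilde Z_s,\mu\Phi^4_{b_s(a)}(z)]\,dz.$$
The bound (9) is uniform in $b$, so it applies at the random values $b_s(a)$. Cauchy–Schwarz and (8) bound both terms by $C^d\varepsilon$.

**Step 3: The bias.** The term $\mathcal B(\bar\nu,\bar\nu)$ is the first line of (6) with $h_r$ replaced by $K*h_r$. By (10) and Lemma 5, $\|K*h_r-h_r\|_\infty\le2^d\varepsilon w_r$. With (8), this gives $\|\mathcal B(\bar\nu,\bar\nu)-\bar T_p(a)\|\le C^d\varepsilon$, which proves the first claim.

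The second claim follows from the second line of (6), using $\int h_sh_r\le w_sw_r$, $|b_s(a)|\le S|a-\alpha|$ and (8). ∎

### A.2 Proof of Lemma 2

We choose the constants so that $\lambda\le1/100$. The claim is trivial for $t\le1/\lambda$, so assume $t>1/\lambda$. Call $s$ a *hit* if $|g_s(a)-H(v_s)|\le3\lambda$. On $\mathcal P^J_\rho$, at most $t/100$ times satisfy $\|v_s\|>B$.

**The case of general $J$.** We have $\gamma_2=(a+\alpha-1)/2$, and $\gamma_3=a\alpha/6$ whenever $\gamma_2=0$. By compactness, $\max(|\gamma_2|,|\gamma_3|)\ge c$.

For $s\ge3$, let $E_s$ be the event that $s$ is a hit and $|x^{(i)}_{s-1}|\le B$.

- If $|\gamma_2|\ge\sqrt\lambda$, then $E_s$ confines $x^{(i)}_{s-1}$ to $N+1$ intervals of length $6B\sqrt\lambda$ that are determined by $\mathcal G_{s-1}$.
- Otherwise $|\gamma_3|\ge c$, and $E_s$ confines $x^{(i)}_{s-2}$ to $N+1$ intervals of length $CB\sqrt\lambda$ that are determined by $\mathcal G_{s-2}$.

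In each case the confined variable is conditionally Gaussian with variance $1$. Hence $\mathbb P(E_s\mid\mathcal G_{s-2})\le CNB\sqrt\lambda\le1/10$ for $\lambda=(C\rho)^{-4d}$.

Since $E_s\in\mathcal G_{s+1}$, Azuma's inequality applies along each residue class modulo $3$. Except with probability $3e^{-ct}$, at most $t/5$ of the $E_s$ occur. On $\mathcal P^J_\rho$ there are then at most $t/5+t/100+2<t/4$ hits.

**The case $J=[n]$.** Put $R=10\rho$, so that $B=R\sqrt n$. Let $\nu_j=j^{-1/2-\underline\alpha}$ and $\Sigma_k=\sum_{j\le k}\nu_j$. Since $\Sigma_k^2=O(k^{1-2\underline\alpha})=o(k)$, we can fix $k$, depending only on $\rho$ and $\underline\alpha$, such that
$$\log(\sqrt eR)+R^2\Sigma_k^2/2\le k/4.\tag{11}$$
For $k<\tau\le t-16k$, let $E_\tau$ be the event that all of the following hold:

1. $\|x_\tau\|\le B$.
2. $\sum_{j\le k}\nu_j\|x_{\tau-j}\|^2\le\Sigma_kB^2$.
3. At least $k+1$ of the times $\tau+1,\dots,\tau+16k$ are hits.

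In Steps 1–3 we condition on the whole sequence $(u_s)$ and on $x_0,\dots,x_{\tau-k-1}$. Write $U=(x_{\tau-1},\dots,x_{\tau-k})$ and $V=(x_{\tau+1},\dots,x_{\tau+16k})$. Let $P_{U,v}$ be the law of $V$ generated by (1) from $U$ and $x_\tau=v$. Let $A(U,v)$ be the set of $V$ for which condition 3 holds.

**Step 1: Little information bypasses $x_\tau$.** For $l\ge1$, the block $U$ enters the equation for $x_{\tau+l}$ only through the additive term
$$\beta_l=-\sum_{j\le k}\Psi(\boldsymbol\alpha_\star,l+j)x_{\tau-j}.$$
Lemma 4 gives $\sum_{l\ge1}\|\Psi(\boldsymbol\alpha_\star,l+j)\|_{\rm op}^2\le\nu_j^2$. Under condition 2, the Minkowski and Cauchy–Schwarz inequalities therefore give
$$\Big(\sum_l\|\beta_l\|^2\Big)^{1/2}\le\sum_{j\le k}\nu_j\|x_{\tau-j}\|\le\Sigma_kB.$$
Under $P_{0,v}$, the likelihood ratio $dP_{U,v}/dP_{0,v}$ equals $\exp\sum_l(\langle\beta_l,\tilde\eta_l\rangle-\|\beta_l\|^2/2)$, where the innovations $\tilde\eta_l$ are independent standard Gaussians. Its second moment is $\exp\sum_l\|\beta_l\|^2$. So, under condition 2,
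$$P_{U,v}(A(U,v))\le e^{\Sigma_k^2B^2/2}\,P_{0,v}(A(U,v))^{1/2}.\tag{12}$$

**Step 2: Hits determine the past.** Fix $v$ and $V$. By (5), a hit at $\tau+l$ confines $\sum_{j\le k}\gamma_{l+j+1}x^{(i)}_{\tau-j}$ to a fixed interval of length $6\lambda B$. By Lemma 7, hits at $k+1$ specified times confine $(x^{(i)}_{\tau-j})_{j\le k}$ to a fixed cube of side $6\lambda B\sqrt{k+1}/\varsigma_k$.

Each of these coordinates has conditional density at most $1$ given the earlier states. Sum over the at most $2^{16k}$ choices of times, and integrate over $V\sim P_{0,v}$, whose law does not involve $U$. This gives, for every $v$,
$$\mathbb E_U\,P_{0,v}(A(U,v))\le(C_\rho\lambda B)^k.\tag{13}$$

**Step 3: One window.** The density of $x_\tau$ given $U$ is at most $(2\pi)^{-n/2}$, and the ball of radius $B$ has volume at most $(2\pi eR^2)^{n/2}$. By (12), Jensen's inequality and (13), the conditional probability of $E_\tau$ is at most
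$$(\sqrt eR)^n\,e^{nR^2\Sigma_k^2/2}\,(C_\rho\lambda B)^{k/2}\le\big(C_\rho\lambda R\sqrt n\,e^{n/2}\big)^{k/2}\le\frac1{100}.$$
The first inequality uses (11). The second holds for $\lambda=c_\rho e^{-n}$ with $c_\rho$ small.

**Step 4: All windows.** Apply Azuma's inequality along each residue class of $\tau$ modulo $17k+1$. Except with probability $(17k+1)e^{-ct/k}\le\lambda^{-1}e^{-\lambda t}$, fewer than $t/10$ of the $E_\tau$ occur.

Now suppose that $\mathcal P_\rho$ occurs and there are at least $t/4$ hits. All but $33k$ of them lie in exactly $16k$ windows. As $t>1/\lambda$ and $c_\rho$ is small, the numbers of hits in the windows add up to at least $16kt/5$. Windows that violate condition 3 contribute at most $kt$. So at least $t/5-t/16>t/8$ windows satisfy condition 3. By Markov's inequality, conditions 1 and 2 each fail for at most $t/100$ windows. Hence at least $t/10$ of the $E_\tau$ occur, which places us in the exceptional event. ∎

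### A.3 Proof of Lemma 3

The hypothesis says that $t\ge NL/(c\lambda)^2$, where we may take $c$ small.

**Step 1: Regular times.** Let $\bar Q(v)=Q(\{|y|\le S+1\}\mid v)$. Call $s$ *regular* if
$$I_s=1,\qquad\|v_s\|\le B,\qquad\|v_s-m_s\|\le10\sqrt d,\qquad\int\phi_1(v-m_s)\bar Q(v)\,dv\ge\tfrac12.$$
On $\mathcal P^J_\rho$ we have $\sum_s\|Z_s\|^2\le t/100$. So each of $I_s=0$, $\|v_s\|>B$ and $|x^{(i)}_{s+1}|>B$ occurs at most $t/100$ times. In particular, $|y_s|>S+1$ at most $2t/100$ times.

Apply Hoeffding's inequality to the noise, and Azuma's inequality to the indicators of $|y_s|>S+1$ at even and odd times. Outside an event of probability $3e^{-ct}\le\delta/4$, the third condition fails at most $2t/100$ times, and
$$\sum_s\mathbb P(|y_s|>S+1\mid\mathcal G_s)\le3t/100.$$
The fourth condition then fails at most $6t/100$ times. Thus at least $t/2$ times are regular.

Let $p(v)$ be the point of $2\mathbb Z^d$ nearest to $v$, with a fixed rule for ties. For $p\in\mathcal C$, let $\mathcal R_p$ be the set of regular times with $p(v_s)=p$. These sets partition the regular times. Let $\bar g_p(a)$ be the mean of $g_s(a)$ over $\mathcal R_p$, or zero if $\mathcal R_p$ is empty, and put
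$$V_p(a)=\sum_{s\in\mathcal R_p}(g_s(a)-\bar g_p(a))^2\le S^2|\mathcal R_p|.$$

**Step 2: Variation in a cell gives signal.** Let $s,r\in\mathcal R_p$, so that $m_s$ and $m_r$ lie within $11\sqrt d$ of $p$. The ball $\|v-m_s\|\le2\sqrt d$ has mass at least $3/4$ under $\phi_1(\cdot-m_s)$, and $W_p(v)^2\phi_1(v-m_r)\ge C^{-d}$ on this ball. The fourth regularity condition then gives $\int h_sh_r\bar Q\ge C^{-d}$. Also $\partial_bF(v,b)\ge c\,\bar Q(v)$ for $|b|\le S$.

Take the inner product of the second line of (6) with $\theta(a)-\theta(\alpha)$. Every summand is nonnegative, because $F$ increases in $b$. Keeping only the pairs in $\mathcal R_p$ gives
$$S|a-\alpha|\,\|\bar T_p(a)\|\ge\frac{C^{-d}}{\ell_p^2}\sum_{s,r\in\mathcal R_p}(b_s(a)-b_r(a))^2=\frac{2C^{-d}(a-\alpha)^2\,|\mathcal R_p|\,V_p(a)}{\ell_p^2}.$$
Since $|\mathcal R_p|\ge V_p(a)/S^2$, we obtain
$$\|\bar T_p(a)\|\ge C^{-d}|a-\alpha|\,\big(V_p(a)/\ell_p\big)^2.\tag{14}$$

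**Step 3: Some cell has variation.** Apply Lemma 2 to every $a'$ in a $\lambda/S$-net of $\mathcal A$ and to every function $H(v)=H_{p(v)}$, where $H_p\in\lambda\mathbb Z\cap[-S,S]$ for $p\in\mathcal C$ and $H_p=0$ otherwise. The total failure probability is at most
$$(3S/\lambda)^{N+1}\lambda^{-1}e^{-\lambda t}\le\delta/4.$$

Given $a$, choose $a'$ within $\lambda/S$ of $a$, and choose each $H_p$ within $\lambda$ of $\bar g_p(a)$. At least $t/4$ regular times satisfy $|g_s(a')-H(v_s)|>3\lambda$, and therefore $|g_s(a)-\bar g_{p(v_s)}(a)|>\lambda$. Thus $\sum_pV_p(a)\ge\lambda^2t/4$.

Lemma 5 gives $\sum_p\ell_p\le4^dt$, so some $p$ has $V_p(a)/\ell_p\ge4^{-d-1}\lambda^2$. Substituting this into (14) proves the lemma. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

Write $x=(x^{(1)},z)$ and $\eta=(\eta^{(1)},\eta')$, with $z,\eta'\in\mathbb R^{n-1}$. All limits are taken as $n\to\infty$, uniformly over the stated range of $t$. Put
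$$r_0=\tfrac12\sqrt{(\rho^2-1)n},\qquad r_1=\sqrt{72n\log\kappa}.$$
Take a maximal $r_1$-separated subset of the ball of radius $r_0$ in $\mathbb R^{n-1}$ that contains the origin. By a volume comparison it has at least $(r_0/r_1)^{n-1}=(\kappa\sqrt{25/24})^{n-1}$ points. For large $n$, select $N_0=\lceil n^2\kappa^n\rceil$ of them, denoted $p_0=0,p_1,\dots,p_{N_0-1}$.

Suppose that each $z_{s+1}$ is a predictable point of this ball plus $\eta'_s$, and that $\mathbb E(x^{(1)}_s)^2\le4$. The Chebyshev and Markov inequalities then give
$$\frac1{nt}\sum_{s=0}^t\|x_s\|^2\le\frac{\rho^2-1}4+1+o_{\mathbb P}(1),\qquad\text{so}\qquad\mathbb P(\mathcal P_\rho)=1-o(1).\tag{15}$$

### B.1 Proof of Theorem 2(a)

**Step 1: The systems.** For $0\le s<t$, let
$$\mathcal D_s=\{z:\langle z-p_s,p_r-p_s\rangle\le\|p_r-p_s\|^2/4\ \text{ for all }0\le r<t\}.$$
Projecting on $p_r-p_s$ shows that these sets are at mutual distance at least $r_1/2$.

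Call $\zeta=(\zeta_0,\dots,\zeta_{t-1})$ *moderate* if $\|\zeta\|_\infty^2\le32n\log\kappa$. For moderate $\zeta$, the map equal to $(\zeta_s,p_{s+1})$ on $\mathcal D_s$ is $C_\rho$-Lipschitz. By Kirszbraun's theorem it extends to a $C_\rho$-Lipschitz map $G$ on $\mathbb R^{n-1}$. For $a\in\{1/2,1\}$, take
$$\boldsymbol\alpha_\star=(a,1,\dots,1),\qquad f(x)=-\operatorname{diag}(\boldsymbol\alpha_\star)x+G(z).$$

Let $E$ be the event that $p_s+\eta'_{s-1}\in\mathcal D_s$ for all $1\le s<t$. Then $\mathbb P(E^c)\le t^2e^{-r_1^2/32}\le\kappa^{-n/4}$. By induction, on $E$ the trajectory coincides with the *ideal trajectory* defined by
$$z_s=p_s+\eta'_{s-1},\qquad\mathsf T_aX=\zeta+(\eta_0^{(1)},\dots,\eta^{(1)}_{t-1}).$$
Here $X=(x^{(1)}_1,\dots,x^{(1)}_t)$, and $\mathsf T_a$ is the lower triangular Toeplitz matrix with first column $(1,0,\psi(a,2),\psi(a,3),\dots)$.

**Step 2: The prior.** Lemma 4 gives $\|\mathsf T_a-I\|_{\rm op}\le1/2$, so $0\preceq4\mathsf T_a\mathsf T_a^\top-I\preceq8I$. Draw $\zeta\sim\mathcal N(0,4\mathsf T_a\mathsf T_a^\top-I)$ independently of the noise. It is moderate with probability at least $1-2t\kappa^{-2n}$.

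Under this prior, $X\sim\mathcal N(0,4I)$ independently of $(z_s)$. So the ideal trajectory has the same law for both values of $a$. For one of them, the estimator applied to the ideal trajectory satisfies $|\hat\alpha_1-a|\ge1/4$ with probability at least $1/2$.

By (15), with probability at least $1/2-o(1)$ this error occurs together with $E$, $\mathcal P_\rho$ and a moderate $\zeta$. Some fixed moderate $\zeta$ attains at least this probability, and it defines the required system. ∎

### B.2 Proof of Theorem 2(b)

Take $f(x)=-\operatorname{diag}(\boldsymbol\alpha_\star)x$. Let $P_0$ correspond to $\boldsymbol\alpha_\star=\mathbf 1$, which gives white noise, and $P_1$ to $\boldsymbol\alpha_\star=(1-h,1,\dots,1)$. Lemma 4 gives
$$\mathrm{KL}(P_0\|P_1)\le\frac t2\sum_{j\ge2}\psi(1-h,j)^2\le\frac{th^2}2,$$
and Chebyshev's inequality gives $P_0(\mathcal P_\rho)\ge3/4$.

Let $A=\mathcal P_\rho\cap\{|\hat\alpha_1-1|<h/2\}$. If the claim fails for $P_0$, then $P_0(A)\ge1/2$. Data processing gives $\frac12\log(1/P_1(A))-\log2\le th^2/2$, so $P_1(A)\ge e^{-th^2}/4=\delta$. On $A$, the error under $P_1$ exceeds $h/2$. ∎

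### B.3 Proof of Proposition 1

Cut $[-n,n]$ into $N_0$ equal intervals and label them by the points $p_j$, giving $p_0$ to the interval that contains $0$. Let $\operatorname{enc}(x)$ be the label of the interval containing $x$, or $p_0$ if $|x|>n$. Let $\operatorname{dec}(z)$ be the midpoint of the interval whose label is nearest to $z$. Define two systems:
$$P_1:\ \beta=\tfrac12,\ \ f(x)=\big(0,\operatorname{enc}(x^{(1)})\big);\qquad P_0:\ \beta=0,\ \ f(x)=\big(\tfrac12\operatorname{dec}(z),\operatorname{enc}(x^{(1)})\big).$$

Under $P_1$, each $x^{(1)}_s$ is centered Gaussian with variance at most $4/3$, so (15) applies. A label is decoded wrongly with probability at most $N_0e^{-r_1^2/8}=N_0\kappa^{-9n}$. Hence, for $t\le\kappa^{2n}$,
$$\mathrm{KL}(P_1\|P_0)=\frac18\sum_{s=0}^{t-1}\mathbb E_1\big(x^{(1)}_{s-1}-\operatorname{dec}(z_s)\big)^2\le\frac t8\Big[\frac{4n^2}{N_0^2}+4n^2N_0\kappa^{-9n}+Ce^{-cn^2}\Big]=o(1).$$
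Pinsker's inequality completes the proof. ∎

## Appendix C: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $J_i$, with $|J_i|\le q$, be the coordinates on which $f_i$ depends. Every set $J_i\cup J'\cup\{i\}$ with $|J'|\le q$ is admissible for row $i$ and has size at most $2q+1$. There are at most $(n+1)^{q+1}$ pairs $(i,J')$.

For all these sets, the first case of Lemma 2 gives $\lambda\ge(C\rho)^{-Cq}$, and
$$\varepsilon^2\le\bar\varepsilon^2:=(C\rho)^{Cq}\log(n/\delta)/t.$$
If $\varepsilon>c\lambda$ for one of them, the claimed bound exceeds $1$. Otherwise (7) holds for all of them with probability $1-\delta$ on $\bigcap_j\mathcal P^{\{j\}}_\rho$, since this event is contained in every $\mathcal P^J_\rho$.

Evaluating (4) at $J_i$ and the grid point nearest to $\alpha_{i,\star}$ shows that its optimal value is at most $C^q\bar\varepsilon$. Taking $J'=J_i$ in the inner maximum gives
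$$\mathcal L^{(i)}_{\hat J_i\cup J_i\cup\{i\}}(\hat\alpha_i)\le C^q\bar\varepsilon.$$
This set is one of those above, so the lower bound in (7) proves the theorem. ∎

**Proof of Theorem 4.** Identify a map with its sequence of values at $x_0,\dots,x_{t-1}$, and use unnormalized norms. Let $e_s=(\Delta^{\hat{\boldsymbol\alpha}}-\Delta^{\boldsymbol\alpha_\star})x_{s+1}$ and $\tilde f=f+e$. On $\mathcal P_\rho$, Lemma 4 and Young's convolution inequality give
$$\|e\|\le C\rho\sqrt{nt}\,\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty.$$
For every $g\in\mathcal F$, optimality of $\hat f$ gives
$$\|\hat f-\tilde f\|^2\le\|g-\tilde f\|^2+2\langle\eta,\hat f-g\rangle.$$

For fixed $g,g'$, the variable $\exp(\frac14\langle\eta,g'-g\rangle-\frac1{32}\|g'-g\|^2)$ has mean $1$, by successive conditioning. So with probability at least $1-\delta$, for all pairs,
$$2\langle\eta,g'-g\rangle\le\tfrac14\|g'-g\|^2+8\log(|\mathcal F|^2/\delta).$$
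Since $\|\hat f-g\|^2\le2\|\hat f-\tilde f\|^2+2\|g-\tilde f\|^2$, we obtain
$$\|\hat f-\tilde f\|^2\le3\|g-\tilde f\|^2+16\log(|\mathcal F|^2/\delta).$$
Take square roots, apply the triangle inequality, and divide by $\sqrt t$. ∎

## Appendix D: Auxiliary Lemmas

The coefficient estimates in the first lemma are standard, and versions appear in [1].

**Lemma 4.** *For $a\in\mathcal A$, $j\ge2$ and $l\in\{1,2\}$,*
$$|\psi(a,j)|\le j^{-1-a},\qquad|\partial_a^l\psi(a,j)|\le C(1+\log j)^lj^{-1-a},\qquad\sum_{j\ge2}|\psi(a,j)|=1-a.$$
*Consequently $\theta,\theta',\theta''$ are bounded in $\ell^2$ on $\mathcal A$.*

*Proof.* We have
$$\psi(a,j)=-\frac{a(1-a)}j\prod_{m=2}^{j-1}\Big(1-\frac am\Big).$$
The inequality $1-x\le e^{-x}$ gives the first bound, and shows that the product is at most $Cj^{-a}$. The first two derivatives of the logarithm of the product are bounded by $1+\log j$ and by $C$, which gives the second bound. The identity follows by letting $z\uparrow1$ in $\sum_{j\ge0}\psi(a,j)z^j=(1-z)^a$. The last claim holds because $\sum_j(1+\log j)^4j^{-1-\underline\alpha}<\infty$. ∎

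**Lemma 5.** *We have $N\le(25\rho)^d$ and $\sum_p\ell_p\le4^dt$. The Fourier transform $\hat K$ takes values in $[0,1]$, and*
$$\|K\|_{L^1}\le2^{d/2},\qquad K(0)\le2^d/\varepsilon,\qquad\|K*\phi_{1/2}-\phi_{1/2}\|_\infty\le2^d\varepsilon.$$

*Proof.* A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$. The cubes of side $2$ centered on $\mathcal C$ lie in the ball of radius $12\rho\sqrt d$, which bounds $N$. In one dimension, $\sum_{k\in\mathbb Z}e^{-(v-2k)^2/2}\le1+\sqrt{\pi/2}<3$. Hence $\sum_p\ell_p\le(1+3^d)t$.

The transform $\hat K$ is the convolution of the indicator of the ball of radius $2\Lambda$ with the uniform density on the ball of radius $\Lambda$. It lies in $[0,1]$ and equals $1$ for $\|\xi\|\le\Lambda$. Since $\|D_\Lambda\|_{L^2}^2=D_\Lambda(0)$ and $D_{2\Lambda}(0)=2^dD_\Lambda(0)$, Cauchy–Schwarz gives the $L^1$ bound. The volume estimate gives the bound on $K(0)=D_{2\Lambda}(0)$.

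Finally, a standard Gaussian vector $G\in\mathbb R^d$ satisfies $\mathbb E\|G\|^d\le\prod_{k=0}^{d-1}(d+2k)^{1/2}\le(2d)^{d/2}$. By Fourier inversion and Markov's inequality,
$$\|K*\phi_{1/2}-\phi_{1/2}\|_\infty\le(2\pi)^{-d}\int_{\|\xi\|>\Lambda}e^{-\|\xi\|^2/4}d\xi\le\mathbb P(\sqrt2\|G\|>\Lambda)\le2^d\varepsilon.\qquad∎$$

For the next lemma we use the Bernstein form of Pinelis' inequality [22, Theorem 3.4]. Let $M$ be a martingale in a separable Hilbert space, started at zero. If its increments have norm at most $2$, and their conditional second moments sum to at most $V$ almost surely, then
$$\mathbb P(\|M\|\ge x)\le2\exp\Big(-\frac{x^2}{2V+4x/3}\Big).$$

**Lemma 6.** *Fix $p\in\mathcal C$, let $\varepsilon\le1/2$, and put $\bar\ell=t/N+\sum_s\int h_s$. Let $\Phi$ be a deterministic measurable map from triples $(Z,v,y)$ with $\|Z\|\le1$ into the unit ball of a separable Hilbert space. Set*
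$$X_s=I_sW_p(v_s)\Phi(Z_s,v_s,y_s),\qquad M(\Phi)=\sum_s\big(X_s-\mathbb E[X_s\mid\mathcal G_s]\big).$$
*Then $\|M(\Phi)\|\le8\varepsilon\bar\ell$ with probability at least $1-8e^{-L}$.*

*If $\Phi_\tau$ is continuously differentiable in $\tau$ on an interval of length at most $2S$, with $\|\Phi_\tau\|\le1$ and $\|\partial_\tau\Phi_\tau\|\le1$, then $\sup_\tau\|M(\Phi_\tau)\|\le C\varepsilon\bar\ell$ with the same probability.*

*Proof.* The even and the odd terms each form a martingale difference sequence. The term at time $s$ has norm at most $2$ and conditional second moment at most $w_s=\int h_s$.

For $k\ge0$, let $V_k=2^kt/N$, and retain only the terms with $\sum_{r\le s}w_r\le V_k$. This condition is $\mathcal G_s$-measurable. By Pinelis' inequality, each of the two retained sums has norm at most $2\varepsilon V_k$, except with probability $2e^{-\varepsilon^2V_k}=2e^{-2^kL}$. These probabilities add up to at most $8e^{-L}$. For the least $k$ with $V_k\ge\sum_sw_s$, every term is retained and $V_k\le2\bar\ell$. This proves the first claim.

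For the second claim, fix $\tau_0$ in the interval. Apply the first claim to a constant multiple of the map $(\Phi_{\tau_0},\partial_\tau\Phi_\cdot)$, viewing its second component in $L^2(d\tau)$. Then use $M(\Phi_\tau)=M(\Phi_{\tau_0})+\int_{\tau_0}^\tau M(\partial_{\tau'}\Phi_{\tau'})\,d\tau'$ and Cauchy–Schwarz. ∎

The last lemma uses the classical sign-change argument for Descartes systems [23].

**Lemma 7.** *For each $k\ge1$ there is $\varsigma_k>0$, depending only on $k$ and $\underline\alpha$, with the following property. For all $a,\alpha\in\mathcal A$ and all $1\le l_0<\dots<l_k\le16k$, the $(k+1)\times k$ matrix $(\gamma_{l_m+j+1})_{0\le m\le k,\,1\le j\le k}$ has smallest singular value at least $\varsigma_k$.*

*Proof.* The entries are polynomials in $(a,\alpha)$, and there are finitely many choices of rows. By compactness it suffices to prove full column rank.

Write $r(z)=(1-z)/z$. The beta integral and the reflection formula give, for $j\ge2$,
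$$\psi(a,j)=-\frac{\sin\pi a}\pi\int_0^1z^{j-1}r(z)^a\,dz.$$
Hence $\gamma_j=-\int_0^1z^{j-1}G(z)\,dz$, where
$$G=\frac{\sin(\pi a)\,r^a-\sin(\pi\alpha)\,r^\alpha}{\pi(a-\alpha)}\quad(a\ne\alpha),\qquad G=r^a\Big(\cos\pi a+\frac{\sin\pi a}\pi\log r\Big)\quad(a=\alpha).$$
In every case, including $a=1$ or $\alpha=1$, the function $G$ is continuous and has at most one zero in $(0,1)$.

Suppose a nonzero vector $(\beta_j)_{j\le k}$ lies in the kernel, and let $P(z)=\sum_{j=1}^k\beta_jz^j$. Then
$$\int_0^1z^{l_m}P(z)G(z)\,dz=0\qquad\text{for }m=0,\dots,k.$$
The polynomial $P$ has at most $k-1$ zeros in $(0,1)$, so $PG$ changes sign at $k'\le k$ points. Choose a nonzero combination $\tilde P$ of $z^{l_0},\dots,z^{l_{k'}}$ that vanishes at these points. By Descartes' rule of signs, they are simple zeros and $\tilde P$ has no other positive zero. So $\tilde PPG$ has constant sign and is nonzero almost everywhere. This contradicts $\int_0^1\tilde PPG=0$. ∎
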